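# Generic well-posedness of symmetric minimax problems without the Palais–Smale condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski's variational principle gives generic well-posedness of minimization problems that are invariant under a continuous involution of a complete metric space. We extend it from the infimum to minimax levels $\inf_{K\in\Gamma}\sup_K f$, under a hypothesis that is necessary and sufficient. For the infimum itself we also remove the continuity of the involution. We verify the hypothesis in two settings. The first consists of lower semicontinuous functions, bounded below and with finite level, under the uniform metric; here $\Gamma$ is any family of compact sets. The second consists of bounded Lipschitz $C^1$ perturbations of a $C^1$ function on a closed submanifold of a Banach space with a Lipschitz $C^1$ bump. Here the involution is a linear isometry acting freely or trivially on the manifold, and the level is defined by homology over a field and exceeds the boundary values. In this setting the level is generically attained at a distinguished orbit of critical points, although no Palais–Smale condition is assumed.

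*2020 Mathematics Subject Classification.* 49J35, 49K40, 58E05.

*Key words and phrases.* Baire category, involution, minimax level, mountain pass, well-posedness.

## 1. Introduction

Let $(X,\rho)$ be a complete metric space, let $T:X\to X$ satisfy $T\circ T=\mathrm{id}$, and let $\Gamma$ be a nonempty family of nonempty subsets of $X$. For a function $f$ with $f\circ T=f$ we study the problem
$$\sup_K f\to\min,\qquad K\in\Gamma .$$
If $\Gamma$ consists of all singletons, this is the minimization of $f$. Other families give the mountain pass level [1] and the Lusternik–Schnirelmann levels of an even functional [5, 8].

For minimization, a lack of compactness can be overcome by passing to a generic function. This is the content of the principles of Deville, Godefroy and Zizler [3] and of Ioffe and Zaslavski [10]; see [4] for porosity and [14] for parametric problems. Zaslavski treated the symmetric case in [15, 16]. His principle [16, Theorem 2.1] says that, if $T$ is continuous and a density hypothesis (H) holds, then a generic symmetric problem has exactly one orbit $\{x,Tx\}$ of solutions. This orbit is stable under perturbations, including nonsymmetric ones. Symmetric principles of Ekeland type are given in [6, 13].

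At higher levels the classical theory produces almost critical points and then assumes a compactness condition of Palais–Smale type [2, 8]. The perturbation method of Marino and Prodi [12] needs compactness and Fredholm assumptions. Struwe's monotonicity trick, in the form given by Jeanjean [11], yields bounded Palais–Smale sequences for almost every parameter, but their convergence must be proved separately. There are also generic principles for sup-inf problems [7]. They allow the perturbation to depend on the outer variable, which in our problem is the set $K$. We may perturb only the function on $X$.

Theorem 2.2 below extends Zaslavski's principle to minimax levels. It contains [16, Theorem 2.1], without the continuity of $T$ and with a converse. Well-posedness now means that the level is determined by the values of the function near a single orbit. All nearly optimal sets must then pass near that orbit.

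Most of the work lies in verifying the hypothesis, because the level is no longer a concave function of $f$ and one penalty term no longer localizes it. Theorem 3.1 treats lower semicontinuous functions and arbitrary families of compact sets. Theorem 4.1 treats $C^1$ functions and homological levels, for free or trivial linear isometric involutions on submanifolds of spaces with a Lipschitz $C^1$ bump. It shows, for example, that the mountain pass level of any $C^1$ function with mountain pass geometry on a Hilbert space becomes a critical value after a generic small $C^1$ perturbation. To our knowledge this is new even for $T=\mathrm{id}$.

We do not assert that an optimal set $K$ exists. We also make no claim about higher levels for the class of continuous functions or for the epigraph topologies of [16].

The Baire argument of Section 2 follows [10, 16]. Attaching cells and cutting cycles along a handle are classical devices of Morse theory [2]. The facts about singular homology that we use are in [9].

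## 2. A variational principle for minimax levels

We write $B(x,r)$ and $B^\circ(x,r)$ for closed and open balls, and $1_S$ for the characteristic function of a set $S$. Put
$$W(x,r)=\{z\in X:\ \rho(x,\{z,Tz\})\le r\}.$$
For $g:X\to[-\infty,\infty]$ let
$$c(g)=\inf_{K\in\Gamma}\sup_K g .$$
Given $\eta>0$ and $U\subset X$, we say that $g$ is *$\eta$-localized on $U$* if $c(g)$ is finite and
$$c(g-\eta1_{X\setminus U})=c(g+\eta1_{X\setminus U}).$$
Both sides then equal $c(g)$. The property persists if $U$ is enlarged or $\eta$ is decreased.

**Lemma 2.1.** *Let $g$ be $\eta$-localized on $U$.*

*(a) Every $K\in\Gamma$ with $\sup_Kg<c(g)+\eta$ meets $U$.*

*(b) For $0<\theta<\eta/2$ there is $K\in\Gamma$ such that $\sup_Kg<c(g)+\theta$ and $g<c(g)-\eta/2$ on $K\setminus U$. Some $z\in U$ satisfies $|g(z)-c(g)|<\theta$.*

*(c) If $|h|\le\eta/2$ on $X$, then $\inf_Uh\le c(g+h)-c(g)\le\sup_Uh$.*

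*(d) If $g$ is also localized on $U'$, then $U\cap U'\neq\emptyset$.*

*Proof.* (a) If $K$ misses $U$, then $\sup_Kg-\eta\ge c(g-\eta1_{X\setminus U})=c(g)$.

(b) Choose $K$ with $\sup_K(g+\eta1_{X\setminus U})<c(g)+\theta$. It has the stated properties. It also contains a point with $g>c(g)-\theta$, and this point must lie in $U$.

(c) This follows from $\inf_Uh-\eta1_{X\setminus U}\le h\le\sup_Uh+\eta1_{X\setminus U}$.

(d) If the sets were disjoint, then for small $s>0$ part (c) would give both values $s$ and $0$ for $c(g+s1_U)-c(g)$. ∎

As in [16], the data form a complete metric space $(\mathcal A,d)$. Its metric topology is called strong, and it also carries a weaker, possibly equal, topology called weak. Each $a\in\mathcal A$ determines a lower semicontinuous function $f_a:X\to[-\infty,\infty]$. We fix a strongly closed set $\mathcal A_T\subset\mathcal A$ with $f_a\circ T=f_a$ for $a\in\mathcal A_T$, and write $c(a)=c(f_a)$.

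Our hypothesis is the following.

**(H$_\Gamma$)** For all $a\in\mathcal A_T$ and $\epsilon,\gamma>0$ there are a weakly open set $\mathcal W\subset\mathcal A$ meeting $\{b\in\mathcal A_T:d(a,b)<\epsilon\}$, a point $x\in X$, and numbers $\alpha\in\mathbb R$, $\eta>0$ such that, for every $b\in\mathcal W$, the function $f_b$ is $\eta$-localized on $W(x,\gamma)$ and $|c(b)-\alpha|\le\gamma$.

We call the minimax problem for $a\in\mathcal A_T$ *well-posed with respect to $\mathcal A$* if there is $x_a\in X$ with the following property. For each $\epsilon>0$ there are $\delta>0$ and a weak neighborhood $\mathcal V$ of $a$ in $\mathcal A$ such that, for every $b\in\mathcal V$,
$$f_b\text{ is $\delta$-localized on }W(x_a,\epsilon)\quad\text{and}\quad|c(b)-c(a)|\le\epsilon .$$

**Theorem 2.2.** *Suppose that $T$ is an isometry, or that $T$ is an arbitrary involution and $\Gamma$ is the family of all singletons. The following are equivalent.*

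*(1) (H$_\Gamma$) holds.*

*(2) There is a strongly dense set $\mathcal B\subset\mathcal A_T$, a countable intersection of relatively weakly open sets, such that the minimax problem for every $a\in\mathcal B$ is well-posed with respect to $\mathcal A$.*

*For a well-posed problem the orbit $\{x_a,Tx_a\}$ is unique and $f_a(x_a)\le c(a)$, with equality if $f_a$ is continuous at $x_a$. If $\Gamma$ is the family of singletons, this orbit is the set of minimizers of $f_a$.*

Every continuous involution is an isometry for the complete, topologically equivalent metric
$$\max\{\rho(x,y),\rho(Tx,Ty)\}.\tag{2.1}$$
After this change of metric, the theorem therefore applies to all continuous involutions and all $\Gamma$.

*Proof.* The implication (2)⇒(1) is immediate from the definitions.

Assume (1). Let $\mathcal U_n$ be the union of all weakly open sets $\mathcal W$ on which the last requirement of (H$_\Gamma$) holds with $\gamma=1/n$ and some $x,\alpha,\eta$. Each $\mathcal U_n\cap\mathcal A_T$ is strongly open and dense in $\mathcal A_T$. By Baire's theorem, $\mathcal B=\mathcal A_T\cap\bigcap_n\mathcal U_n$ is strongly dense. Fix $a\in\mathcal B$ and choose corresponding $\mathcal W_n\ni a$, $x_n$, $\alpha_n$ and $\eta_n$.

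We claim that $\{x_n\}$ is totally bounded. If $T$ is an isometry, Lemma 2.1(d) gives $\rho(x_n,\{x_m,Tx_m\})\le2/m$ for $n\ge m$, which proves the claim. If $\Gamma$ consists of the singletons, take any three indices $n\ge m$. By Lemma 2.1(a), a point $z$ with $f_a(z)$ close enough to $\inf f_a$ lies in all three sets $W(x_n,1/n)$. Two of the three centers are then within $1/m$ of the same point of $\{z,Tz\}$. Hence two balls of radius $2/m$ cover $\{x_n:n\ge m\}$, and the claim holds again.

Let $x_a$ be the limit of a subsequence of $(x_n)$. Given $\epsilon>0$, choose $n$ with $\rho(x_n,x_a)+2/n\le\epsilon$. Then $W(x_n,1/n)\subset W(x_a,\epsilon)$, and $|c(b)-c(a)|\le 2/n$ on $\mathcal W_n$. Thus $\mathcal V=\mathcal W_n$ and $\delta=\eta_n$ are as required, and (2) follows.

Now let the problem for $a$ be well-posed. Lemma 2.1(b) and the identity $f_a\circ T=f_a$ give points $z_n\to x_a$ with $f_a(z_n)\to c(a)$. So $f_a(x_a)\le c(a)$, with equality at a point of continuity. If $T$ is an isometry, the orbit is unique by Lemma 2.1(d). In the case of singletons, $x_a$ and $Tx_a$ are minimizers. Every minimizer $z$ lies in all the sets $W(x_a,\epsilon)$, so $x_a\in\{z,Tz\}$. ∎

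To compare this with [16], let $\Gamma$ be the family of singletons. Then $g$ is $\eta$-localized on $U$ exactly when $\inf g$ is finite and $g\ge\inf g+\eta$ off $U$. Hypothesis (H) of [16] asks, for $b\in\mathcal W$, that $\inf f_b$ be finite and that every $z$ with $f_b(z)\le\inf f_b+\eta$ satisfy $z\in W(x,\gamma)$ and $|f_b(z)-\alpha|\le\gamma$. Up to the choice of constants, this is (H$_\Gamma$). The two notions of well-posedness agree in the same way. Thus Theorem 2.2 contains [16, Theorem 2.1].

## 3. The first realization: lower semicontinuous functions

Let $T$ be a continuous involution, and use the metric (2.1). Let $\Gamma$ be any nonempty family of nonempty compact sets. One example is the family of compact invariant sets of Krasnoselskii genus at least $k$, when such sets exist.

Let $\mathcal A$ consist of all lower semicontinuous $f:X\to\mathbb R\cup\{\infty\}$ that are bounded below and satisfy $c(f)<\infty$. It is complete for
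$$d(f,g)=\min\{1,\sup|f-g|\},$$
where $|\infty-\infty|=0$. Both topologies are the topology of $d$. Put $f_a=a$ and $\mathcal A_T=\{f\in\mathcal A:f\circ T=f\}$.

**Theorem 3.1.** *For all $f$ in a dense $G_\delta$ subset of $\mathcal A_T$, the minimax problem is well-posed with respect to $\mathcal A$.*

The real-valued functions and the coercive functions each form an open and closed subset of $\mathcal A$. So the theorem also holds within these classes.

*Proof.* Fix $f\in\mathcal A_T$, $\gamma>0$ and $0<\epsilon<\min\{1,\gamma\}$, and put $\alpha=c(f)$. Choose $K\in\Gamma$ with $\sup_Kf<\alpha+\epsilon$. By compactness, $K\cup TK$ is a finite union of closed invariant sets
$$K_i=(K\cup TK)\cap W(x_i,\gamma).$$
The set $\{f\le\alpha-\epsilon\}$ contains no member of $\Gamma$. Hence there is an index $i$ such that
$$Q=\{f\le\alpha-\epsilon\}\cup K_1\cup\dots\cup K_{i-1}$$
contains no member of $\Gamma$, while $Q\cup K_i$ contains one. Define
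$$g=\begin{cases}\min\{f,\alpha-\epsilon\}&\text{on }Q,\\ \alpha&\text{on }K_i\setminus Q,\\ \max\{f,\alpha+\epsilon\}&\text{elsewhere.}\end{cases}$$
Each set $\{g\le t\}$ is one of the closed sets $\{f\le t\}$, $Q$, $Q\cup K_i$, $Q\cup K_i\cup\{f\le t\}$. So $g\in\mathcal A_T$. Also $d(f,g)\le2\epsilon$ and $c(g)=\alpha$.

Let $G$ be any function with $|G-g|\le\epsilon/4$. Then $|c(G)-\alpha|\le\epsilon/4$, and for $|t-\alpha|<\epsilon/2$ we have
$$\{G\le t\}=Q\cup\{z\in K_i:G(z)\le t\}.$$
Therefore $c(G)$ depends only on the restriction of $G$ to $K_i$. It follows that every $b$ with $d(b,g)<\epsilon/8$ is $(\epsilon/8)$-localized on $W(x_i,\gamma)$ and satisfies $|c(b)-\alpha|\le\gamma$. Since $\epsilon$ is arbitrarily small, (H$_\Gamma$) holds, and Theorem 2.2 applies. ∎

## 4. The second realization: smooth functions

From now on we make the following assumptions.

- $E$ is a real Banach space with a Lipschitz $C^1$ bump, that is, a nonzero Lipschitz $C^1$ function with bounded support. Every space with a Fréchet differentiable norm has one.
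- $T$ is a linear isometric involution of $E$.
- $X$ is a closed $T$-invariant $C^1$ submanifold of $E$, without boundary, with the norm distance $\rho$. Either $T$ is the identity on $X$, or it has no fixed point in $X$.
- $f:X\to\mathbb R$ is an invariant $C^1$ function, and $D\subset X$ is a compact invariant set, possibly empty.

Let $\pi:X\to M=X/T$ be the quotient map. Fix a field $\mathbb F$, an integer $k\ge0$, and a nonempty set $\Lambda$ of nonzero classes in the singular homology group $H_k(M,\pi(D);\mathbb F)$. A relative cycle $z$ is *admissible* if its class lies in $\Lambda$. The support $|z|$ of a chain is the union of the images of its simplices. Put
$$\Gamma=\{\pi^{-1}(|z|):\ z\text{ is admissible}\}.$$

Let $Y$ be the Banach algebra of bounded Lipschitz $C^1$ functions on $X$, with the norm $\|h\|=\sup|h|+\operatorname{Lip}h$. Let $Y_T$ be its subalgebra of invariant functions. Put $f_a=f+a$ and
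$$\mathcal A=\{a\in Y:\ \max_Df_a<c(f_a)\},\qquad\mathcal A_T=\mathcal A\cap Y_T,$$
where $\max\emptyset=-\infty$. The set $\mathcal A$ is open in $Y$, so it has a complete metric inducing the norm topology. This topology serves as both the strong and the weak one. If $D=\emptyset$ and $f$ is bounded below, then $\mathcal A=Y$.

**Theorem 4.1.** *Under these assumptions there is a dense $G_\delta$ set $\mathcal B\subset\mathcal A_T$ such that, for every $a\in\mathcal B$:*

*(1) the minimax problem is well-posed with respect to $\mathcal A$; in particular, $\rho(x_a,K_n)\to0$ whenever $K_n\in\Gamma$ and $\max_{K_n}f_a\to c(a)$;*

*(2) $x_a$ is a critical point of $f_a$ on $X$, and $f_a(x_a)=c(a)$;*

*(3) the restriction of $c$ to $\mathcal A_T$ is Fréchet differentiable at $a$, with derivative $h\mapsto h(x_a)$.*

**Corollary 4.2.** *Let $E$ be an infinite-dimensional Banach space with a Fréchet differentiable norm, let $X$ be its unit sphere, and let $T=-\mathrm{id}$. Let $f$ be even, $C^1$ and bounded below on $X$. Denote by $c_k$ the level of the nonzero class of $H_k(M;\mathbb Z_2)$. For all $a$ in a dense $G_\delta$ subset of $Y_T$, the problems for all $k\ge0$ are well-posed, each $c_k(a)$ is attained at the corresponding pair $\pm x_{a,k}$ of critical points, and*
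$$\min_X(f+a)=c_0(a)<c_1(a)<c_2(a)<\cdots .$$

**Corollary 4.3.** *Let $E$ have a Lipschitz $C^1$ bump, let $X=E$ and $T=\mathrm{id}$, and let $c$ be the minimax level over all paths joining two distinct points $e_0,e_1$. Suppose that $f\in C^1(E)$ and $\max\{f(e_0),f(e_1)\}<c(f)$. For all $a$ in a dense $G_\delta$ subset of a neighborhood of $0$ in $Y$, the function $f+a$ has a critical point at the level $c(f+a)$ whose distance to the paths of any minimizing sequence tends to zero.*

In contrast with Theorem 3.1, some restriction on $\Gamma$ is needed here.

**Example 4.4.** Let $X=\mathbb R$, $T=\mathrm{id}$, $f(x)=x^2$ and $\Gamma=\{\{x,x+2\}:x\in\mathbb R\}$. For every small $a\in Y$ there is an optimal pair with $x$ near $-1$, and $f_a'(x)<0<f_a'(x+2)$. Lowering $f_a$ by a constant near just one of these two points lowers the level, since the pair can be shifted to decrease the other value. By Lemma 2.1(c), $f_a$ is not localized on any set of diameter less than $1$. So no problem near $a=0$ is well-posed.

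## 5. Auxiliary results

Give $M$ the complete metric $\rho(\pi x,\pi y)=\rho(x,\{y,Ty\})$. The map $\pi$ is a local isometry, and $W(x,r)=\pi^{-1}(B(\pi x,r))$. Each point of $M$ has a bi-Lipschitz $C^1$ chart onto an open ball of a closed subspace of $E$. All charts below are of this kind, and $|\cdot|$ denotes the norm in a chart.

We identify invariant functions on $X$ with functions on $M$. This preserves Lipschitz constants. A subset of $M$ *wins* if it contains the support of an admissible cycle, and *loses* otherwise. Thus $\{g<t\}$ wins if $t>c(g)$ and loses if $t<c(g)$.

By translating, truncating and rescaling a bump, we obtain $R>2$ and a Lipschitz $C^1$ function $\beta:E\to[0,1]$ such that
$$\beta(x)=1\ \text{ for }|x|\le2,\qquad\beta(x)=0\ \text{ for }|x|\ge R .$$
For $K\subset M$ write $K^r=\{y:\rho(y,K)\le r\}$.

**Lemma 5.1.** *There is $C\ge2$ such that, for every nonempty compact $K\subset M$ and every $r>0$, some $\varphi\in Y_T$ satisfies*
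$$0\le\varphi\le1,\qquad\varphi=1\text{ on }K^r,\qquad\varphi=0\text{ off }K^{Cr},\qquad\operatorname{Lip}\varphi\le C/r .$$

*Proof.* Let $\pi x_1,\dots,\pi x_n$ be an $r$-net in $K$, and put
$$\beta_i(x)=\beta((x-x_i)/r)+\beta((Tx-x_i)/r).$$
Choose $p\ge2$ with $n^{1/p}\le2$. Let $\vartheta:\mathbb R\to[0,1]$ be a fixed smooth function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function $\varphi=\vartheta\big((\sum_i\beta_i^p)^{1/p}\big)$ is $C^1$, equals $1$ on $K^r$, and vanishes off $K^{Rr}$. Its Lipschitz constant is at most $4\operatorname{Lip}\vartheta\operatorname{Lip}\beta/r$. ∎

A *data ball* is an open ball of $Y_T$ contained in $\mathcal A_T$. A closed set $S\subset M$ is *active* on a data ball $\mathcal O$ if there are $a,a'\in\mathcal O$ with $a=a'$ off $S$ and $c(a)\ne c(a')$. A pair $(a,y)\in\mathcal A_T\times M$ is *sensitive* if every ball $B(y,r)$, $r>0$, is active on every data ball centered at $a$.

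**Lemma 5.2.** *For every data ball $\mathcal O_0$ there is a sensitive pair $(a^*,y^*)$ with $a^*\in\mathcal O_0$.*

*Proof.* Suppose that $S$ is active on $\mathcal O$. The segment joining two witnesses is compact in $\mathcal O$. Subdividing it shows the following.

(∗) There is $d_0>0$ such that witnesses $a,a'$ can be chosen arbitrarily close to each other, with the balls of radius $d_0$ about them contained in $\mathcal O$.

We claim that, for each $r>0$, some ball $B(y,r)$ with $y\in S$ is active on $\mathcal O$. Put $s=r/C$. By (∗), choose witnesses such that $c(a')<c(a)$ and $\psi=a'-a$ satisfies
$$(1+2C^2/s)\|\psi\|<d_0/2 .$$
Take an admissible $z$ with $\max_{|z|}f_{a'}<c(a)$. The compact set $K=|z|\cap S$ is nonempty, since otherwise $f_a=f_{a'}$ on $|z|$. Apply Lemma 5.1 to $K$ with radius $s/(2C)$. The resulting $\varphi$ vanishes off $K^{s/2}$, and $\|\varphi\psi\|<d_0/2$. Since $a+\varphi\psi=a'$ on $|z|$, we have
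$$c(a+\varphi\psi)<c(a).$$

Let $y_1,\dots,y_n$ be an $(s/2)$-net in $K$. Lemma 5.1 gives functions $\varphi_i$ equal to $1$ on $B(y_i,s)$ and to $0$ off $B(y_i,r)$. As $\prod_i(1-\varphi_i)=0$ on $K^{s/2}$,
$$\varphi\psi=\sum_{i=1}^n\psi_i,\qquad\psi_i=\varphi\psi\,\varphi_i\prod_{l<i}(1-\varphi_l).$$
Pass from $a$ to $a+\varphi\psi$ by adding $\psi_1/m,\dots,\psi_n/m$ in turn, and repeating this $m$ times. For large $m$, every intermediate point is within $d_0$ of $a$ and so lies in $\mathcal O$. Some step changes $c$, and that step vanishes off one of the balls $B(y_i,r)$. This proves the claim.

By (∗), the ball just found is active on some data ball of radius at most $r$ whose closure lies in $\mathcal O$.

Adding a small constant shows that $M$ is active on $\mathcal O_0$. By induction we obtain data balls $\mathcal O_n$ of radius at most $2^{-n}$ and points $y_n$, $n\ge1$, such that
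$$\overline{\mathcal O_n}\subset\mathcal O_{n-1},\qquad y_{n+1}\in B(y_n,2^{-n}),$$
and $B(y_n,2^{-n})$ is active on $\mathcal O_n$. By completeness, the $\mathcal O_n$ shrink to a point $a^*\in\mathcal O_0$, and $y_n$ converges to a point $y^*$. This pair is sensitive. ∎

**Lemma 5.3.** *If $(a^*,y^*)$ is sensitive, then $f_{a^*}(y^*)=c(a^*)$, $y^*\notin\pi(D)$, and $df_{a^*}(y^*)=0$.*

*Proof.* Suppose that $f_{a^*}(y^*)\ne c(a^*)$. Choose a small ball $S$ about $y^*$ and a small data ball $\mathcal O$ about $a^*$. Then all values $f_a(y)$ with $a\in\mathcal O$ and $y\in S$ lie on one side of an open interval $I\supset c(\mathcal O)$. If $a,a'\in\mathcal O$ agree off $S$, then $\{f_a<t\}=\{f_{a'}<t\}$ for all $t\in I$. Hence $c(a)=c(a')$, contrary to sensitivity. This proves the first assertion. The second follows from the definition of $\mathcal A$.

Suppose that $df_{a^*}(y^*)\ne0$. Work in a chart that misses $\pi(D)$ and has $y^*=0$. There are a vector $e$, a number $r>0$ and a data ball $\mathcal O$ about $a^*$ such that
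$$df_a(y)e\ge1\quad\text{and}\quad\|a-a'\|\,|e|\le r\qquad(|y|\le2r,\ \ a,a'\in\mathcal O).$$
Let $a,a'\in\mathcal O$ agree off $\{|y|\le r\}$. Define $\Phi(y)=y-|a(y)-a'(y)|\,e$ on this set and $\Phi(y)=y$ elsewhere. The map $\Phi$ is continuous and homotopic to the identity relative to $\pi(D)$, so it preserves admissibility. Moreover,
$$f_a\circ\Phi\le f_a-|a-a'|\le f_{a'} .$$
Thus $c(a)\le c(a')$. Exchanging $a$ and $a'$ gives equality, which again contradicts sensitivity. ∎

The last lemma shows that a suitably placed saddle localizes the level, whatever other critical points lie at the same height. This is where we need field coefficients.

Consider a chart that misses $\pi(D)$, with affine coordinates $(u,v)\in\mathbb R^j\times F$, where $j\ge0$ and $F$ is a Banach space. Let $m\ge2$ be even, let $s>0$, and put $P(u)=5\sum_iu_i^m$. Define
$$N=\{P\le4,\ |v|\le2s\},\qquad N_0=\{P\le1,\ |v|\le s\},$$
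$$Z=N\cap\{P\ge1\},\qquad Z_0=N\cap\{P=4\}.\tag{5.1}$$
We assume that $N$ lies in the chart. These sets are complete, and hence closed in $M$. If $j=0$, then $P=0$ and $Z=Z_0=\emptyset$. Let $q:F\to[0,2]$ be continuous, with $q(0)=0$ and $q(v)=2$ for $|v|\ge s$.

**Lemma 5.4.** *Let $G:M\to\mathbb R$ be continuous, $t\in\mathbb R$ and $\tau>0$. Suppose that*

*(i) $G=t+\tau(q(v)-P(u))$ on $N$;*

*(ii) some admissible cycle $z_0$ satisfies $G\le t-\tau/2$ on $|z_0|\setminus N_0$;*

*(iii) there is a losing set $\Omega\supset Z$ such that $G\ge t+\tau$ off $\Omega\cup N$.*

*Then, for all sufficiently small $\delta>0$ and all $w:M\to\mathbb R$ with $\sup|w|+\operatorname{Lip}w\le\delta$, the function $G+w$ is $\delta$-localized on $N$ and $|c(G+w)-t|\le\delta$.*

*Proof.* Put $G'=G+w$ and $c^\pm=c(G'\pm\delta1_{M\setminus N})$. If $P(u)\ge1$ and $1\le\lambda_1\le\lambda_2$, then $P(\lambda_2u)-P(\lambda_1u)\ge\lambda_2-\lambda_1$. The chart is bi-Lipschitz and $u$ is bounded on $N$. So for all small $\delta\le\tau/6$, the radial deformation $(u,v)\mapsto(\lambda u,v)$ of $Z$ onto $Z_0$ does not increase $G'$.

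*Cutting a cycle.* Let $z$ be admissible, with $G<t+\tau$ on $|z|\setminus N_0$. At points of $N\setminus N_0$ with $P\le1$ we have $q=2$ and $G\ge t+\tau$. Hence
$$|z|\cap(N\setminus N_0)\subset Z .$$
After barycentric subdivision we may write $z=z_1+z_2$, where $|z_1|\subset|z|\cap N$ and $|z_2|\subset|z|\setminus N_0$. Since $N$ misses $\pi(D)$, the cycle $\partial z_1$ is supported in $|z_1|\cap|z_2|\subset Z$.

The radial deformation of $\partial z_1$ gives a chain $e$ in $Z$ such that $\partial z_1-\partial e$ lies in $Z_0$ and $\max_{|e|}G'\le\max_{|\partial z_1|}G'$. Put $\zeta=z_1-e$ and $\nu=z_2+e$. Then $\zeta+\nu$ is admissible, $\zeta$ is a relative cycle of $(N,Z_0)$, and
$$|\nu|\subset Z\cup(|z|\setminus N),\qquad\max_{|\zeta|}G'\le\max_{|z|\cap N}G',\qquad\max_{|\nu|}G'\le\sup_{|z|\setminus N_0}G'.\tag{5.2}$$

*An upper bound.* Cut $z_0$ in this way into $\zeta_0+\nu_0$. By (i), (ii) and (5.2),
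$$G'+\delta\le t-\tau/2+2\delta\le t-\delta\quad\text{on }|\nu_0|\cup Z_0 .$$
The pair $(N,Z_0)$ deformation retracts onto its slice $v=0$, which is a $j$-dimensional disc with its boundary. Hence $H_k(N,Z_0;\mathbb F)$ has dimension at most one.

Let $\zeta$ be any relative cycle whose class spans this space. Then $\zeta_0$ differs by a boundary from $\lambda\zeta+e'$, for some $\lambda\in\mathbb F$ and some chain $e'$ in $Z_0$. The cycle $\lambda\zeta+e'+\nu_0$ is admissible, so
$$c^+\le\max\Big\{\max_{|\zeta|}G',\ t-\delta\Big\}.\tag{5.3}$$
Choosing $\zeta$ in the slice $v=0$, where $G\le t$, gives $c^-\le c^+\le t+\delta$.

*Equality of the levels.* Let $c^-<\theta\le t+2\delta$. Choose an admissible $z$ with $G'-\delta1_{M\setminus N}<\theta$ on $|z|$. Then $G<t+4\delta<t+\tau$ on $|z|$, so we may cut $z$ into $\zeta+\nu$. By (iii) and (5.2), we have $|\nu|\subset\Omega$ and $G'<\theta$ on $|\zeta|$.

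If the class of $\zeta$ in $H_k(N,Z_0;\mathbb F)$ were zero, we could replace $\zeta$ by a chain in $Z_0\subset\Omega$. Then $\Omega$ would win, contrary to (iii). So this class is nonzero and spans the space.

It follows that $|\zeta|$ meets $\{u=0\}$, because $N\setminus\{u=0\}$ deformation retracts onto $Z_0$. On $N\cap\{u=0\}$ we have $G'\ge t-\delta$. Therefore $\theta>t-\delta$, and (5.3) gives $c^+\le\theta$. Letting $\theta$ decrease to $c^-$ yields
$$t-\delta\le c^-=c^+\le t+\delta .\qquad∎$$

## 6. Proof of Theorem 4.1

We verify (H$_\Gamma$). Fix a data ball $\mathcal O_0$ and $\gamma>0$. Let $(a^*,y^*)$ be the pair given by Lemma 5.2. By Lemma 5.3, we may fix a chart about $y^*$ that misses $\pi(D)$.

**Step 1. Making the function constant near $y^*$.** Let $r\le\gamma/2$ be so small that $B(y^*,2Cr)$ lies in the chart. Lemma 5.1 gives $\chi\in Y_T$, with values in $[0,1]$, such that
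$$\chi=1\text{ on }B(y^*,2r),\qquad\chi=0\text{ off }B(y^*,2Cr),\qquad\operatorname{Lip}\chi\le C/(2r).$$
Let $\ell(r)$ be the Lipschitz constant of $f_{a^*}$ on $B(y^*,2Cr)$. By Lemma 5.3, $\ell(r)\to0$ as $r\to0$, and $|f_{a^*}-c(a^*)|\le2Cr\,\ell(r)$ on this ball. Therefore
$$\|\chi\,(f_{a^*}-c(a^*))\|\le(2Cr+1+C^2)\,\ell(r).$$
Fix $r$ so small that $a^*-\chi(f_{a^*}-c(a^*))\in\mathcal O_0$. By continuity, $a-\chi(f_a-t)\in\mathcal O_0$ for all $(a,t)\in Y_T\times\mathbb R$ close to $(a^*,c(a^*))$.

Sensitivity gives $a,a'$ arbitrarily close to $a^*$ that agree off $B(y^*,r)$ and satisfy $c(a')<c(a)$. Choose $c(a')<t_0<t_1<c(a)$ and put $g=f_a$. Then
$$O=\{g<t_0\}\cup B^\circ(y^*,3r/2)\ \text{ wins},\qquad\{g<t_1\}\ \text{ loses}.\tag{6.1}$$
If $a$ and $a'$ are close enough to $a^*$, we also have
$$a-\chi(g-t)\in\mathcal O_0\quad\text{for all }t\in[t_0,t_1].\tag{6.2}$$
Put $V=B^\circ(y^*,2r)$.

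**Step 2. Reduction to one cell.** Take a compact winning set $K\subset O$. By a partition of unity, there is a continuous map $p$ from $K\cap B(y^*,3r)$ into a finite-dimensional subspace $F_0$ of the chart space, with $\sup|p(y)-y|$ as small as we wish. Let $\mu:M\to[0,1]$ be continuous, equal to $1$ on $B(y^*,5r/2)$ and to $0$ off $B(y^*,3r)$. Deform $K$ by
$$y\mapsto y+\lambda\mu(y)(p(y)-y),\qquad0\le\lambda\le1,$$
leaving the points outside $B(y^*,3r)$ fixed. If $p$ is close enough to the identity, this homotopy is well defined, stays in $O$, and moves points by less than $r/2$. It fixes $K\cap\pi(D)$. Its final image $K'\subset O$ is thus a compact winning set with $K'\cap V\subset F_0$.

Take a cubical grid in $F_0$. Consider the finite complex formed by the closed cubes that meet $\overline{K'\cap V}$, together with their faces. If the grid is fine enough, each of these cells lies in the chart and in $O$, and has diameter less than $r/2$.

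Let $\Pi_0$ be the union of the cells that are not contained in $V$. These cells miss $B^\circ(y^*,3r/2)$, so $\Pi_0\subset\{g<t_0\}$. List the cells not contained in $\Pi_0$ as $\sigma_1,\dots,\sigma_n$, in order of nondecreasing dimension. They all lie in $V$. Put
$$\Pi_i=\Pi_0\cup\sigma_1\cup\dots\cup\sigma_i,\qquad L(t,i)=(\{g\le t\}\setminus V)\cup\Pi_i\quad(t_0\le t<t_1).$$
Note that $\sigma_i\cap\Pi_{i-1}$ is the relative boundary of $\sigma_i$.

By (6.1), $L(t,0)$ has the losing open neighborhood $\{g<t_1\}$. On the other hand, $L(t,n)\supset K'$ wins. Let $i(t)\in\{1,\dots,n\}$ be the least $i$ for which every open neighborhood of $L(t,i)$ wins. The function $i(t)$ is nonincreasing, so it has a constant value $i$ on some interval $[t',t'']$ with $t'<t''$. Fix $t\in(t',t'')$ and put $\sigma=\sigma_i$. We have obtained two facts:

- $L(t'',i-1)$ has a losing open neighborhood $\Omega$;
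- every open neighborhood of $L(t',i)$ wins.

Put
$$\tilde g=g-\chi(g-t)=t+(1-\chi)(g-t),\qquad O'=\{g<t\}\cup V .$$
Then $L(t',i)\subset O'$. A point outside $\Omega$ either lies in $V$ or satisfies $g>t''$. Consequently
$$\tilde g=t\text{ on }V,\qquad\tilde g\le t\text{ on }O',\qquad\tilde g\ge t\text{ off }\Omega.\tag{6.3}$$

**Step 3. Inserting a saddle.** Choose affine coordinates $(u,v)\in\mathbb R^j\times F$ in the chart so that $\sigma=[-1,1]^j\times\{0\}$. Here $F$ is a closed complement of the direction space of $\sigma$. The compact set $\sigma\setminus\Omega$ lies in the open cube. Hence, for a large even $m$, the function $P(u)=5\sum_lu_l^m$ is less than $1$ on this set. Also, $\{P\le9/2\}\times\{0\}$ is a compact subset of the relative interior of $\sigma$. For small $s>0$, the set $N'=\{P\le9/2,\ |v|\le Rs\}$ therefore satisfies
$$N'\subset V\setminus\Pi_{i-1},\qquad N'\cap\{P\ge1\}\subset\Omega.\tag{6.4}$$
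Define $N,N_0,Z,Z_0$ by (5.1), and put
$$q(v)=2-2\beta(Rv/s),\qquad h_0=q(v)-P(u),\qquad N_0^\circ=\{P<1,\ |v|<s\}.$$

Consider the open set
$$\big((\Omega\cap O')\setminus N'\big)\ \cup\ \big(\Omega\cap V\cap\{h_0<-1/2\}\big)\ \cup\ N_0^\circ .$$
Its first part contains $L(t',i-1)$, its second contains $\sigma\cap\{P\ge1\}$, and its third contains the rest of $\sigma$. So it is a neighborhood of $L(t',i)$, and it contains the support of an admissible cycle $z_0$. The compact set $K_0=|z_0|\setminus N_0^\circ$ satisfies
$$K_0\subset\Omega\cap O',\qquad h_0<-1/2\ \text{ on }K_0\cap N'.\tag{6.5}$$

By Lemma 5.1 there is $\varphi\in Y_T$ equal to $1$ on $K_0$ and to $0$ off $\Omega$. If $K_0$ is empty, take $\varphi=0$. Let $\vartheta_1:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,4]$ and to $0$ on $[9/2,\infty)$, and put
$$\xi=\vartheta_1(P(u))\,\beta(v/s).$$
Then $\xi=1$ on $N$ and $\xi=0$ off $N'$. The set $N'$ has positive distance from the complement of the chart, so $\xi$ and $\xi h_0$, extended by zero, belong to $Y_T$. Define
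$$h=\xi h_0+(1-\xi)(1-2\varphi)\in Y_T .$$
We have $h=h_0$ on $N$, and $h\le-1/2$ on $K_0$ by (6.5). At a point of $N'\setminus(\Omega\cup N)$, (6.4) gives $P<1$, hence $|v|>2s$ and $h_0>1$. It follows that $h\ge1$ off $\Omega\cup N$.

By (6.2), we may choose $\tau>0$ so small that
$$\bar a=a-\chi(g-t)+\tau h\in\mathcal O_0 .$$
By (6.3)–(6.5) and the properties of $h$, the function $G=f_{\bar a}=\tilde g+\tau h$ satisfies conditions (i)–(iii) of Lemma 5.4. Take $\delta\le\gamma$ as in that lemma.

**Step 4. Conclusion.** Let $b\in\mathcal A$ satisfy $\|b-\bar a\|<\delta$; it need not be invariant. The function
$$w=\max\{b-\bar a,\ (b-\bar a)\circ T\}$$
is invariant, and $\sup|w|+\operatorname{Lip}w\le\delta$. Since the members of $\Gamma$ are invariant,
$$c\big(f_b\pm\delta1_{X\setminus\pi^{-1}(N)}\big)=c\big(G+w\pm\delta1_{M\setminus N}\big).$$
By Lemma 5.4, $f_b$ is $\delta$-localized on $\pi^{-1}(N)$ and $|c(b)-t|\le\gamma$. If $\pi x^*=y^*$, then $\pi^{-1}(N)\subset W(x^*,\gamma)$. This proves (H$_\Gamma$). Theorem 2.2 and Lemma 2.1(a) now give the set $\mathcal B$ and assertion (1).

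Let $a\in\mathcal B$. Take $\varphi\in Y_T$ equal to $1$ near $\pi x_a$ and vanishing off a prescribed ball about that point. Lemma 2.1(c) gives $c(a+\lambda\varphi)=c(a)+\lambda$ for small $|\lambda|$. So $(a,\pi x_a)$ is sensitive, and Lemma 5.3 proves (2).

Finally, let $\epsilon>0$. Every $h\in Y_T$ differs from $h(x_a)$ by at most $\epsilon\|h\|$ on $W(x_a,\epsilon)$. For small $\|h\|$, Lemma 2.1(c) thus gives
$$|c(a+h)-c(a)-h(x_a)|\le\epsilon\|h\| .$$
This proves (3). ∎

## 7. Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* A Fréchet differentiable norm is $C^1$ away from the origin, so the assumptions of Section 4 hold with $D=\emptyset$. The sphere $X$ is contractible. Hence $M$ has the singular homology and cohomology of $\mathbb{RP}^\infty$. In particular, $H_k(M;\mathbb Z_2)=\mathbb Z_2$ for all $k\ge0$, and the cap product with the nonzero class $\omega\in H^1(M;\mathbb Z_2)$ maps $H_{k+1}$ isomorphically onto $H_k$.

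Apply Theorem 4.1 for every $k$, and let $a$ belong to the intersection of the resulting sets. Clearly $c_0(a)=\inf f_a$. It remains to prove that $c_k(a)<c_{k+1}(a)$.

Let $U$ be a contractible open neighborhood of $\pi x_{a,k+1}$, and let $S\subset U$ be a closed ball about this point. By Lemma 2.1(b), there are $\delta>0$ and a $(k+1)$-cycle $z$ with nonzero class such that
$$f_a<c_{k+1}(a)-\delta/2\quad\text{on }|z|\setminus S .$$
After subdivision, $z=z_1+z_2$ with $|z_1|\subset U$ and $|z_2|\subset|z|\setminus S$. Since $\omega$ restricts to zero on $U$, it has a representing cocycle that vanishes on all simplices in $U$. For this cocycle, $z\frown\omega=z_2\frown\omega$. This is a $k$-cycle with nonzero class, supported in $|z|\setminus S$. Hence $c_k(a)\le c_{k+1}(a)-\delta/2$. ∎

*Proof of Corollary 4.3.* Take $D=\{e_0,e_1\}$, $k=1$ and $\mathbb F=\mathbb Z_2$. All paths from $e_0$ to $e_1$ represent the same nonzero class of $H_1(E,D;\mathbb Z_2)$; let $\Lambda$ consist of this class. Conversely, an admissible cycle has boundary $e_1-e_0$, so its support contains a path from $e_0$ to $e_1$. The homological level is therefore the mountain pass level. By assumption, $\mathcal A$ is an open neighborhood of $0$ in $Y$, and Theorem 4.1 applies. ∎
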